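# A Conjugate Gradient Method with Wolfe Type Line Search Can Trace Prescribed Descent Paths on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Du proved that a modified Polak–Ribière–Polyak method with Wolfe type line search is globally convergent for convex functions. We show how little this restricts its iterates. Take any finite polygonal path in $R^m$, $m\ge2$, along which some convex function strictly decreases. With one extra variable and suitably chosen admissible step sizes, the method follows this path to any accuracy. The objective is convex, and the Lipschitz constant $L$ of its gradient does not depend on the accuracy. We characterize the finite polygonal paths that can be followed in this way. Two consequences hold for $L\ge C\rho$, where $\rho$ is the decrease parameter of the line search and $C$ depends only on the parameter $\mu$ of the method. In $R^n$, $n\ge4$, the distance to the unique minimizer can grow by the factor $(L/(C\rho))^{2^{n-4}}$. In $\ell^2$, the iterates need not converge weakly.

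## 1. Introduction

We consider the problem

$$\min_{x\in H} f(x),\tag{1}$$

where $f$ is convex with gradient $g$, and $H$ is $R^n$ or a real Hilbert space. The inner product is written $x^Ty$ in both cases. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

We write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. Algorithm 12 of Chen and Du [1] uses $d_0=-g_0$ and

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\Big),\tag{3}$$

$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}-\mu\frac{\|g_k-g_{k-1}\|^2\,g_k^Td_{k-1}}{\|g_{k-1}\|^4}.\tag{4}$$

The projection in (3) comes from [2, 3], and the correction in (4) from [4, 5]. Theorem 16 of [1] gives $\liminf\|g_k\|=0$ for convex $f$. Its proof is independent of the dimension and rests on a bound for the angle between $d_k$ and $-g_k$. One may hope that (3) and (4) give much more, since they leave no freedom in the direction. We show that the method can nevertheless be steered along any prescribed polygonal descent path.

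The closest realization theorem known to us is that of Durand-Cartagena and Lemenant [6]: sufficiently smooth, strongly self-contracted curves are gradient flow orbits of convex functions. In $R^n$, such orbits have length at most $2^{O(n\log n)}$ times the initial distance to the solution set, as do gradient descent paths with step at most $1/L$ [7, 8]. Our paths can be doubly exponentially long. Bolte and Pauwels [9] obtain nonconvergent iterates on convex functions for steepest descent with exact steps, which need not satisfy the decrease condition used here. For conjugate gradient methods, Powell's cycling examples [10] are nonconvex, and the convex examples of [11] concern a few steps with exact line search.

We borrow periodic patterns of gradients from [10], the use of rapidly decreasing scales from [9], and the interpolation inequalities from [12]. The new ingredient is a family of four-step loops that can amplify or preserve a component of $d_k$ orthogonal to all gradients of the loop.

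Section 2 proves the tracing theorem and its converse. Section 3 contains the lower bounds and some discussions.

## 2. The Method and Its Tracing Results

Fix $0<\rho<\sigma<1$ and $\mu>0$. This includes the range $\mu>1/4$ of [1]. The Wolfe type line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)-\rho\alpha_k^2\|d_k\|^2,\tag{5}$$

$$g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2.\tag{6}$$

**Algorithm 1** (Algorithm 12 of [1]).

*Step 0.* Choose $x_0$ and put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take $d_0=-g_0$ if $k=0$, and compute $d_k$ from (3) and (4) if $k\ge1$.

*Step 2.* Choose $\alpha_k$ satisfying (5) and (6), apply (2), increase $k$ by one, and return to Step 1.

A *run* is any sequence that can be generated in this way. We denote by $\mathcal F_L(H)$ the convex functions on $H$ with $L$-Lipschitz gradient and bounded level sets. They satisfy Assumption 1 of [1].

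The following properties are immediate from (3) and (4).

- (R1) $g_k^Td_k=-\|g_k\|^2$.
- (R2) $d_k=-g_k$ if $g_k=g_{k-1}$ or if $d_{k-1}$ is parallel to $g_k$.
- (R3) If $e\perp g_k$, adding $e$ to $d_{k-1}$ leaves $\beta_k$ unchanged and adds $\beta_ke$ to $d_k$.
- (R4) A common positive scaling of $g_{k-1},g_k,d_{k-1}$ leaves $\beta_k$ unchanged.

In the rest of this section, $H=X\times R$, where $X$ is a real Hilbert space of dimension at least two.

**Definition 2.** A *polygonal path* $\gamma$ in $X$ has a finite or infinite bounded sequence of vertices $P_0,P_1,\dots$, with $P_i\ne P_{i+1}$. It satisfies $\gamma(i)=P_i$ and is affine on each $[i,i+1]$. For $0<\kappa<1$, it is a *$\kappa$-descent path* if there are unit vectors $v_i$ such that, for every edge,

$$v_i^T(P_i-P_{i+1})>\kappa\|P_i-P_{i+1}\|,\qquad \sup_{j\ge i+2}v_i^T(P_j-P_{i+1})<0.\tag{7}$$

The second condition is void for the last edge.

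A run *$\delta$-traces* $\gamma$ if there are parameters $0=t_0\le t_1\le\cdots$, including every integer in the domain of $\gamma$, such that

$$\|x_k-(\gamma(t_k),0)\|\le\delta,\qquad\|\gamma(t_{k+1})-\gamma(t_k)\|\le\delta.\tag{8}$$

We first construct loops in a plane with coordinates $(\xi,z)$. They model a function $\xi+q(z)$ with $q(z_k)=q_k$ and $q'(z_k)=w_k$.

We use the Poincaré–Miranda theorem [13] in the following form. Two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right sides, and the second has opposite signs on the top and bottom sides.

**Lemma 3.** *There are $W>0$ and $C_0\ge1$, depending only on $\mu$, with the following property. For every $A\in[-2,2]$ there is a loop consisting of triples $(w_k,z_k,q_k)$, vectors $G_k=(1,w_k)$ and $D_k=(D_k^\xi,D_k^z)$, and steps $\hat\alpha_k>0$, for $0\le k\le3$. With index 4 identified with index 0, it satisfies the following.*

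*(a) The triple with index 0 is independent of $A$, $w_0=W$, and $D_0=-G_0$. Formulas (3) and (4), applied to $G_{k-1},D_{k-1},G_k$, give $D_k$ for $1\le k\le4$, and $\beta_1\beta_2\beta_3\beta_4=A$.*

*(b) We have $z_{k+1}=z_k+\hat\alpha_kD_k^z$, $G_{k+1}^TD_k\ge0$, and*
$$\Delta_k:=-\hat\alpha_kD_k^\xi+q_k-q_{k+1}\ge1/C_0.$$

*(c) Any two triples, from the same loop or different loops, satisfy*
$$q'-q-w(z'-z)\ge(w'-w)^2/(2C_0).$$

*(d) With $B_0=1$ and $B_k=\beta_1\cdots\beta_k$, we have $\sum_{k=0}^3\hat\alpha_kB_k>0$. For $k\le3$, the numbers $\|G_k\|,\|D_k\|,\hat\alpha_k,|B_k|$ are at most $C_0$.*

*Proof.* Take $(w_0,w_1,w_2,w_3)=(W,-a,b,-V)$ and $D_0=-G_0$. The recursion reads

$$\begin{aligned}\beta_k&=\frac{w_k(w_k-w_{k-1})}{1+w_{k-1}^2}-\mu\frac{(w_k-w_{k-1})^2G_k^TD_{k-1}}{(1+w_{k-1}^2)^2},\\ D_k&=-G_k+\beta_k\frac{D_{k-1}^z-w_kD_{k-1}^\xi}{1+w_k^2}(-w_k,1).\end{aligned}\tag{9}$$

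*The limit $W\to\infty$.* From (9), $W\beta_1\to(1-\mu)a$ and $D_1\to(-p,r)$, where

$$p=\frac{1+(2-\mu)a^2}{1+a^2},\qquad r=\frac{a(\mu+a^2)}{1+a^2}.$$

Put $c=1/(3\sqrt\mu)$. Fix $0<a<\min\{1,c\}$ so small that $p/r>\max\{c,1/c\}$. If $\mu=1$, then

$$\beta_1=\frac{(a+W)(2a+(1-a^2)W)}{(1+W^2)^2}.$$

Thus, for every $\mu$, the quantity $W^2|\beta_1|$ is bounded away from zero for large $W$.

The quantities $W\beta_1,D_1,\beta_2,D_2,\beta_3,D_3$ are continuous in $(1/W,b,V)$, including at $1/W=0$. At $1/W=0$,

$$\beta_2=\frac{b+a}{(1+a^2)^2}\big[b(1+a^2)-\mu(b+a)(rb-p)\big].$$

The bracket is a concave quadratic in $b$ that is positive at $p/r$. It therefore has a simple root $b_*>p/r$. At this root, $D_2=-G_2$ and

$$D_3^\xi=-1-\beta_3\frac{V(V+b_*)}{1+V^2}.$$

For $0<V\le b_*$, (9) gives $-\beta_3\le4\mu V/b_*$, so $D_3^\xi\le-1+8\mu V^2$. Hence $D_3^\xi<0$ at $V=c$. On the other hand, $D_3^\xi\to+\infty$ as $V\to\infty$. This rational function of $V$ therefore changes sign at some $V_*>c>a$.

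Call $(1/W,b,V)=(0,b_*,V_*)$ the *limit point*. There $D_3^\xi=0$, so $\beta_3\ne0$, and (R1) gives $D_3^z>0$. Also

$$G_2^TD_1=rb_*-p>0,\qquad G_3^TD_2=b_*V_*-1>0.$$

Moreover, $G_1^TD_0=aW-1>0$ for large $W$.

*Positions and values.* For a small $h>0$, put

$$\begin{aligned}z_0&=1+h^2,&q_0&=ah,\\ z_1&=-1,&q_1&=0,\\ z_2&=1+b-b_*,&q_2&=(b^2-b_*^2)/2,\\ z_3&=-1-h-V+V_*,\quad&q_3&=(a+V_*)h/2+(V^2-V_*^2)/2.\end{aligned}$$

Set $\hat\alpha_k=(z_{k+1}-z_k)/D_k^z$. These steps are positive near the limit point when $W$ is finite. At the limit point, $\Delta_0,\dots,\Delta_3$ equal

$$ah,\qquad\frac{2p}{r},\qquad\frac{2+h}{b_*}-\frac{(a+V_*)h}{2},\qquad\frac{(V_*-a)h}{2}.$$

Since $r+(1-\mu)a=ap$, the limit of $W\sum\hat\alpha_kB_k$ is

$$2+h^2+2(1-\mu)a/r=h^2+2ap/r.$$

Let $e_{ij}=q_j-q_i-w_i(z_j-z_i)$. At the limit point,

$$e_{13}=e_{31}=(V_*-a)h/2,\qquad e_{20}=ah-b_*h^2.$$

Every other $e_{ij}$ with $i\ne0$ and $j\ne i$ equals $2|w_i|+O(h)$. Fix $h$ so that all these quantities are positive. For $j\ne0$, we have $e_{0j}\to+\infty$, because $z_0>z_j$.

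By continuity, there is a compact neighborhood $U$ of $(b_*,V_*)$ on which all these strict inequalities hold for all large $W$. We may also assume that $|\beta_3|$ and $D_3^z$ are bounded away from zero there, uniformly in $W$.

*Closing the loop.* By (9), $\beta_4\le-c'W^3$ on $U$ for large $W$, with $c'>0$. Hence $|\beta_1\beta_3\beta_4|\to\infty$ uniformly on $U$.

Choose $V_1<V_*<V_2$, and then $b_1<b_*<b_2$, so that the rectangle $[b_1,b_2]\times[V_1,V_2]$ lies in $U$ and, at $1/W=0$:

- $D_3^\xi$ has opposite strict signs on the sides $V=V_1$ and $V=V_2$;
- $\beta_2$ has opposite strict signs on the sides $b=b_1$ and $b=b_2$.

Fix $W$ so large that, for all $|A|\le2$, the functions

$$D_3^\xi-D_3^z/W,\qquad\beta_2-A/(\beta_1\beta_3\beta_4)$$

have these respective signs. They have a common zero in the rectangle. At this zero, the product of the $\beta_k$ is $A$, and $D_3$ is a positive multiple of $G_0$. Thus $G_0^TD_3>0$, and $D_4=-G_0$ by (R2).

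Compactness of the rectangle now gives (a), (b), (d), and also (c) for triples with different indices. For triples with the same index, the left side of (c) equals $(w'-w)^2/2$. □

Fix one loop for each $A$. For the loop with $A=1$, put

$$\lambda=\sum_{k=0}^3\Delta_k=-\sum_{k=0}^3\hat\alpha_kD_k^\xi>0,\qquad\nu=\sum_{k=0}^3\hat\alpha_kB_k>0.\tag{10}$$

We will prescribe the data of a run first and construct the function afterwards. For a fixed $L$, define

$$\begin{aligned}\phi_i(x)&=f_i+g_i^T(x-x_i)+\|g_i\|^2/(2L),\\ E_{ij}&=f_j-f_i-g_i^T(x_j-x_i)-\|g_i-g_j\|^2/(2L).\end{aligned}$$

**Definition 4.** A *chain* consists of data $(x_k,f_k,g_k,d_k,\alpha_k)$ for $0\le k<N$, with $g_k\ne0$ and $\alpha_k>0$, together with an end point $x_N$ and an end value $f_N$. We require:

- (2), (R1), and strict (5) for $k<N$, with $f_k$ in place of $f(x_k)$;
- (3) and (4) for $1\le k<N$, and strict (6) for $k<N-1$;
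- $E_{ij}\ge0$ for $i,j<N$;
- for every $k<N$,

$$f_k-\|g_k\|^2/(2L)>f_N>\phi_k(x_N).\tag{11}$$

A set $S$ is *safe* for the chain if $\sup_S\phi_k<f_N$ for every $k<N$.

The end point is safe. So are finite unions, convex hulls, and sufficiently small neighborhoods of safe sets.

**Lemma 5.** *Given a chain and a bounded safe set $S$, there is $\varepsilon>0$ with the following property. Suppose that a second chain starts at $(x_N,f_N)$, has all its points in $S$, and has gradients of norm at most $\varepsilon$. Suppose also that its first direction is obtained from $g_{N-1},d_{N-1}$ by (3) and (4). Then the concatenation is a chain. Every subset of $S$ that is safe for the second chain is safe for the concatenation.*

*Proof.* By the inequalities for its first index, all values of the second chain, including its end value, lie in $[f_N-\varepsilon\operatorname{diam}S,\,f_N]$. For an old index $i$ and a new index $j$, it follows that

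$$E_{ij}=f_N-\phi_i(x_j)+O(\varepsilon),\qquad E_{ji}=f_i-\frac{\|g_i\|^2}{2L}-f_N+O(\varepsilon).$$

The constants depend only on the first chain, $S$, and $L$. Both expressions are positive for small $\varepsilon$.

Strict (6) holds at the junction because $g_N^Td_{N-1}=O(\varepsilon)$. Finally, the end value decreases by only $O(\varepsilon)$, so it remains above $\sup_S\phi_i$ for all old $i$. This gives (11) and the last assertion. □

For $0<\kappa<1$, put

$$\bar T=\max\{1,\lambda/(\nu\kappa)\},\qquad\Lambda=3\rho C_0^5(1+\bar T^2),\qquad C_\mu=6C_0^8(2+\lambda^2/\nu^2).$$

The condition $L\ge C_\mu\rho/\kappa^2$ implies $L\ge2C_0^3\Lambda>4\rho$.

**Lemma 6.** *Let $L\ge C_\mu\rho/\kappa^2$, and let $v,e\in X$ be orthonormal. Identify $(\xi,z)$ with $(\xi v,z)\in H$, and $e$ with $(e,0)$. Choose $\varepsilon>0$, an initial point and value, an amplitude $T\in R$, and a finite nonempty list of loops. In each loop, for $k=0,\dots,3$, use*

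$$g=\varepsilon G_k,\qquad d=\varepsilon(D_k+TB_ke),\qquad\alpha=\hat\alpha_k/\Lambda,\tag{12}$$

*and decrease the value by $\varepsilon^2\Delta_k/\Lambda$. After the loop, replace $T$ by $AT$. In the very last step, use only half the stated decrease. If $|T|\le\bar T$ throughout, the result is a chain.*

*Proof.* The recursion follows from Lemma 3(a), (R3), and (R4). Strict (6) follows from $G_{k+1}^TD_k\ge0$. Every decrease is at least $\varepsilon^2/(2C_0\Lambda)$, whereas

$$\rho\alpha^2\|d\|^2\le\rho\varepsilon^2C_0^4(1+\bar T^2)/\Lambda^2=\varepsilon^2/(3C_0\Lambda).$$

This gives strict (5).

Suppose that indices $i,j$ use the triples $(w,z,q)$ and $(w',z',q')$. Summing the steps between them gives

$$f_j-f_i-g_i^T(x_j-x_i)=\frac{\varepsilon^2}{\Lambda}\big(q'-q-w(z'-z)\big)\ge\frac{\|g_i-g_j\|^2}{2C_0\Lambda}.$$

Thus $E_{ij}\ge0$. The same computation applies to the end point, with the value that the full last decrease would give. Since only half of that decrease is used, both $f_i-f_N$ and $f_N-f_i-g_i^T(x_N-x_i)$ are at least $\varepsilon^2/(2C_0\Lambda)$. This exceeds $\|g_i\|^2/(2L)$, which proves (11). □

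We can now prove the main result.

**Theorem 7.** *Let $\gamma$ be a $\kappa$-descent path in $X$, and let $L\ge C_\mu\rho/\kappa^2$. For every $\delta>0$, there are $f\in\mathcal F_L(X\times R)$ and a run of Algorithm 1 that $\delta$-traces $\gamma$. The level set $L_0=\{f\le f(x_0)\}$ lies within distance $\delta$ of $\operatorname{conv}\gamma\times\{0\}$. If $\gamma$ is finite, the run stops at the unique minimizer of $f$.*

*Proof.* We append two chains for each edge. All gradients will have norm at most a small number $\bar\varepsilon$, fixed in advance.

Before edge $i$, we require a chain with end point $(y,z)$ such that $\{(P_j,z):j>i\}$ is safe and the first inequality of (7) holds with $y$ in place of $P_i$. We start with the empty chain at $(P_0,0)$, with value zero.

Choose $0<\delta_i\le2^{-i-3}\delta$ so small that every $y''$ within $\delta_i$ of $P_{i+1}$ satisfies

$$v_i^T(P_j-y'')<0\qquad(j\ge i+2),\tag{13}$$

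and can replace $P_{i+1}$ in the first inequality of (7) for the next edge, if there is one. Put $v=v_i$ and write

$$P_{i+1}-y=s(-v+\omega e),$$

where $s>0$, $0\le\omega<1/\kappa$, and $e\perp v$ is a unit vector. By (7), $v^T(P_j-y)\le-s$ for $j>i$. Since the path is bounded, we can fix $0<\eta\le1/(1+\mu)$ with

$$(v+\eta e)^T(P_j-y)\le-s/2\qquad(j>i).\tag{14}$$

*The first chain restarts the method.* Use the gradient $g=\varepsilon_1(v+\eta e,W)$ twice. Let $d$ be the first direction supplied by the recursion, with $d=-g$ when $i=0$. Take

$$\alpha=\frac{\|g\|^2}{2\rho\|d\|^2}$$

and decrease the value by $\alpha\|g\|^2$. Then (5) is strict, and (6) is strict because $\rho<\sigma$. Both interpolation inequalities between the two points hold with equality.

By (R2), the second direction is $-g$. Take the step $1/(4\rho)$ and decrease the value by $\|g\|^2/(8\rho)$. Again (5) is strict, and (11) holds because $L>4\rho$.

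Both displacements have norm at most $\|g\|/(2\rho)$. Hence the new end point $(y',z')$ tends to $(y,z)$ as $\varepsilon_1\to0$. Put $P'=P_{i+1}+y'-y$. For small $\varepsilon_1$, (11) and (14) show that

$$K'=\operatorname{conv}\big(\{y',P'\}\cup\{P_j:j>i\}\big)\times\{z'\}$$

is safe for this two-step chain. Apply Lemma 5 with a small fixed neighborhood of $\operatorname{conv}(\{y\}\cup\{P_j:j>i\})\times\{z\}$. For small $\varepsilon_1$, the concatenation is a chain and $K'$ is safe for it. Fix such an $\varepsilon_1$ with $\|(y',z')-(y,z)\|\le\delta_i/2$.

*The second chain follows the edge.* Its first gradient is $\varepsilon(v,W)$, where $\varepsilon=\theta\varepsilon_1$ and $0<\theta<1$. By (3), its first direction is $\varepsilon(D_0+T_0e)$. With $Z=1+W^2$, formula (4) gives

$$T_0=-\eta\left[\frac{(\theta-1)Z}{Z+\eta^2}+\mu\frac{Z\big((\theta-1)^2Z+\eta^2\big)}{(Z+\eta^2)^2}\right].\tag{15}$$

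Thus $|T_0|\le1$. Since $T_0$ is a polynomial of degree exactly two in $\theta$, there is $c>0$ such that $|T_0|\ge c\theta^2$ for all small $\theta>0$.

Put $T_*=\lambda\omega/\nu\le\bar T$, and apply Lemma 6 to the following list of loops.

1. Use loops with $A=2$ as long as $2|T|<T_*$.
2. Use one loop with $A=T_*/T\in[-2,2]$.
3. Use $J=\lceil s\Lambda/(\varepsilon\lambda)\rceil$ loops with $A=1$.

The first two parts contain $O(\log(1/\theta))$ loops, each of length $O(\theta)$. Their total length tends to zero with $\theta$. By (10), each loop in the third part produces the displacement

$$\frac{\varepsilon}{\Lambda}(-\lambda v+\nu T_*e)=\frac{\varepsilon\lambda}{\Lambda}(-v+\omega e).$$

Therefore, as $\theta\to0$, the chain follows the segment from $(y',z')$ to $(P',z')$ with uniform error tending to zero. For small $\theta$, this error is at most $\delta_i/2$, and Lemma 5 applies with a fixed safe neighborhood of $K'$.

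The end point has the form $(y'',z')$, with $\|y''-P_{i+1}\|\le\delta_i$. Every gradient in this chain has $X$-component $\varepsilon v$. Hence (11), (13), and Lemma 5 show that $\{(P_j,z'):j\ge i+2\}$ is safe. This completes the induction.

Assign the parameter $i$ to the points of the restart and of parts 1 and 2. In part 3, assign $i+l/J$ once $l$ loops have been completed. The accumulated position error is at most $2\sum\delta_i\le\delta/2$. Taking each $\theta$ small also gives the second inequality of (8).

*Construction of $f$.* Put $f_*=\inf f_k$. The inequalities for index 0 give $f_*\ge-\bar\varepsilon(\operatorname{diam}\gamma+\delta)$. Let $p_k=x_k-g_k/L$. Direct computation and (11) give

$$\phi_k(p_k)-\phi_i(p_k)=E_{ik}\ge0,\qquad\phi_k(p_k)=f_k-\frac{\|g_k\|^2}{2L}>f_*.\tag{16}$$

In the finite case, let $\Omega$ be the convex hull of the $p_k$ and $x_N$. Put $\psi(x)=f_*+\zeta\|x-x_N\|$, with $\zeta>0$ so small that $\psi(p_k)\le\phi_k(p_k)$ for all $k<N$. In the infinite case, let $\Omega$ be the closed convex hull of the $p_k$, and put $\psi\equiv f_*$.

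Define $F=\max\{\psi,\sup_k\phi_k\}$ on $\Omega$ and $F=+\infty$ elsewhere. This function is proper, closed, and convex. Its Moreau envelope

$$f(x)=\min_p\Big\{F(p)+\frac L2\|x-p\|^2\Big\}$$

is convex and has the same minimizers and minimum value as $F$. Its gradient is $L$-Lipschitz and equals $L(x-p)$ at the minimizing $p$; see [14, Chapter 12].

By (16), $F(p_k)=\phi_k(p_k)$, so $g_k\in\partial F(p_k)$. Thus $p_k$ is the minimizing point for $x_k$, and

$$f(x_k)=f_k,\qquad\nabla f(x_k)=g_k.$$

In the finite case, (11) shows that $x_N$ is the unique minimizer and $f(x_N)=f_N$. Its gradient is zero, so the last step also satisfies (6). In both cases the data form a run.

Finally, $f\ge f_*+\frac L2\operatorname{dist}(\cdot,\Omega)^2$. Hence all level sets are bounded, and the assertion about $L_0$ holds if $\bar\varepsilon$ is small enough. □

**Remark 8.** In a finite run constructed above, (5) and (6) are strict. With the step sizes fixed, the first $N$ iterations depend continuously on $x_0$ and on $f$ in the local $C^1$ topology. In finite dimension, we may therefore mollify $f$ and add a small multiple of $\|x\|^2$. This gives a uniformly convex $C^\infty$ function in $\mathcal F_{2L}$ on which the first $N$ iterations $2\delta$-trace the path.

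The converse needs two lemmas. The first uses the estimate (44) of [1].

**Lemma 9.** *Let $f\in\mathcal F_L(H)$ with $L\ge\rho$, and put $\kappa_0=(\rho/L)^3/(4+2\mu)$. Every run satisfies*

$$g_k^T(x_k-x_j)\ge\kappa_0\|g_k\|\|s_k\|\qquad(j>k).\tag{17}$$

*Proof.* Convexity, (R1), and (5) give $\rho\alpha_k\|d_k\|^2\le\|g_k\|^2$. Hence

$$\|g_{k+1}-g_k\|\|d_k\|\le(L/\rho)\|g_k\|^2.$$

Substitution in (3) and (4) gives $\|d_k\|\le M\|g_k\|$, where $M=(2+\mu)(L/\rho)^2$.

If $\|s_k\|\ge\|g_k\|/(LM)$, then (5) bounds the decrease below by $\rho\|g_k\|\|s_k\|/(LM)$. Otherwise, the decrease is at least

$$\|g_k\|\|s_k\|/M-L\|s_k\|^2/2\ge\|g_k\|\|s_k\|/(2M).$$

In both cases $f(x_k)-f(x_{k+1})\ge\kappa_0\|g_k\|\|s_k\|$. Convexity and $f(x_j)\le f(x_{k+1})$ give (17). □

The next lemma and Lemma 12 are auxiliary facts of convex geometry, for which we claim no priority. The use of support functions of the remaining path goes back to [7].

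**Lemma 10.** *Let $x_0,\dots,x_N\in R^n$ have diameter $D>0$ and satisfy (17) with nonzero $g_k$, $k<N$. Let $J\le N$, and suppose that $x_0,\dots,x_J$ lie within distance $h$ of $\operatorname{conv}\{x_J,\dots,x_N\}$. Then $\ell=\sum_{k<J}\|s_k\|$ satisfies*

$$\frac{\kappa_0\ell}{\ell+D}\le50n^3\Big(\frac{h}{\ell+D}\Big)^{2^{1-n}}.\tag{18}$$

*Proof.* Put

$$Y_k(u)=\max_{j\ge k}u^T(x_j-x_k),\qquad Y_k^+(u)=Y_{k+1}(u)+u^Ts_k.$$

Then $Y_k=\max\{0,Y_k^+\}$. For compact $Q$, define

$$S(Q)=\sum_{k<J}\Big(\min_QY_k-\min_QY_k^+\Big)=\sum_{k<J}\max_Q(Y_k-Y_k^+).$$

The last expression shows that $S$ is subadditive under unions. For a single point it telescopes, giving $S(\{u\})\le h\|u\|$.

An *$m$-cube* is obtained from $[-1,1]^n$ by fixing $n-m$ coordinates. Let $S_m$ be the supremum of $S(Q)/(\ell+D)$ over $m$-cubes. Then $S_0\le\sqrt n\,h/(\ell+D)$. Also $S_m\le\sqrt n$, because $Y_k^+(u)\ge u^Ts_k$.

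Divide an $m$-cube $Q$, $m\ge1$, into $p^m$ equal cubical cells of diameter $d=2\sqrt m/p$. The union $\Gamma$ of their relative boundaries consists of $m(p+1)$ cubes of dimension $m-1$. For convex $Y$, put

$$\Phi(Y)=\min_\Gamma Y-\min_QY\ge0.$$

A cell containing a minimizer over $Q$ also contains a minimizer over $\Gamma$. Indeed, a segment from the former to an outside minimizer over $\Gamma$ meets the cell boundary at a point with no larger value.

Apply this to $Y(u)+\tau u^Ts$. Its two minima are concave in $\tau$. For almost every $\tau$, their derivatives are $u^Ts$ at any corresponding minimizers, and so differ by at most $d\|s\|$. Integration gives

$$|\Phi(Y_k^+)-\Phi(Y_{k+1})|\le d\|s_k\|.$$

Since $Y_J$ is $D$-Lipschitz, $\Phi(Y_J)\le dD$. Consequently,

$$S(Q)-S(\Gamma)=\sum_{k<J}\big(\Phi(Y_k^+)-\Phi(Y_k)\big)\le d(\ell+D),$$

and therefore

$$S_m\le2\sqrt m/p+m(p+1)S_{m-1}.$$

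If $0<S_{m-1}\le1$, take $p=\lceil S_{m-1}^{-1/2}\rceil$ to obtain $S_m\le5n\sqrt{S_{m-1}}$. The same bound follows from $p\to\infty$ if $S_{m-1}=0$, and from $S_m\le\sqrt n$ if $S_{m-1}>1$. Thus

$$S_{n-1}\le25n^2\big(h/(\ell+D)\big)^{2^{1-n}}.$$

The boundary of $[-1,1]^n$ consists of $2n$ cubes of dimension $n-1$. Testing at $u=g_k/\|g_k\|_\infty$ and using (17) shows that its $S$-value is at least $\kappa_0\ell$. This proves (18). □

**Theorem 11.** *For a finite polygonal path $\gamma$ in $R^m$, $m\ge2$, the following are equivalent.*

*(i) Each edge $[P_i,P_{i+1}]$ meets $\operatorname{conv}\{P_j:j>i\}$ only at $P_{i+1}$.*

*(ii) There is $L$ such that, for every $\delta>0$, some run of Algorithm 1 on some $f\in\mathcal F_L(R^{m+1})$ $\delta$-traces $\gamma$.*

*Both hold whenever a convex, or merely quasiconvex, function strictly decreases along $\gamma$.*

*Proof.* Assume (i), and fix $i$. Suppose that zero lies in the convex hull of $P_{i+1}-P_i$ and the vectors $P_j-P_{i+1}$, $j\ge i+2$. Then

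$$c_0(P_i-P_{i+1})=\sum_{j\ge i+2}c_j(P_j-P_{i+1}),$$

with nonnegative coefficients that are not all zero. If $c_0>0$, points of edge $i$ close to $P_{i+1}$ violate (i). If $c_0=0$, the point $P_{i+1}$ violates (i) for the next edge. So zero can be strictly separated from this convex hull. This gives (7) for some $\kappa>0$, and Theorem 7 gives (ii).

Assume (ii), with $L\ge\rho$, and suppose that (i) fails. Then $\gamma([t,i+1])\subset\operatorname{conv}\{P_j:j>i\}$ for some $i$ and some $t\in[i,i+1)$. Apply Lemma 10 to the part of a tracing run from the first parameter at least $t$ to the final vertex. Let $J$ correspond to the parameter $i+1$. By (8), we may take $h=2\delta$, and

$$D\le\operatorname{diam}\gamma+2\delta,\qquad\ell\ge\|\gamma(t)-P_{i+1}\|-3\delta.$$

As $\delta\to0$, the left side of (18) stays bounded away from zero and the right side tends to zero. This is a contradiction.

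Finally, let a quasiconvex function strictly decrease along $\gamma$. On $\operatorname{conv}\{P_j:j>i\}$ it is at most its value at $P_{i+1}$, and on the rest of edge $i$ it is larger. This gives (i). □

## 3. Examples and Discussions

By Theorem 7, an example for Algorithm 1 only requires a suitable polygon. We begin with a long one.

**Lemma 12.** *For integers $m,K\ge1$, there is a finite $1/(64K)$-descent path in $R^{m+1}$ whose length exceeds $100K^{2^m}$ times its diameter.*

*Proof.* For an integer $p\ge2$, let $y_p$ be the $2p$-periodic function that rises from 0 to $p$ and returns to 0 at unit speed. On $[k,k+1)$, put $u_p=2y_p(k)$, unless $p$ divides $k$. In that case, call the interval *exceptional* and put $u_p=2y_p(k+1)$. We claim that, for $s\le t$,

$$H_p(s,t):=t-s+\int_s^t\big(u_p(r)-u_p(s)\big)y_p'(r)\,dr\ge\min\{t-s,1\}.\tag{19}$$

Let $\chi$ be the piecewise linear interpolant of $y^2$ at the integers. Let $I(s,t)$ be the exceptional time in $[s,t]$. Checking each unit interval gives

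$$H_p(s,t)=\big[\chi(y)-u_p(s)y\big]_{y=y_p(s)}^{y=y_p(t)}+2I(s,t).\tag{20}$$

An exceptional interval has the same value of $u_p$ as the next interval. It therefore suffices to prove (19) for nonexceptional $s$. Let $t_1$ be the next multiple of $p$. The integrand in (19) is nonnegative up to $t_1$. The interval $[t_1,t_1+1]$ retraces $[t_1-1,t_1]$ with the same $u_p$. Hence the integral is nonnegative for $t\le t_1+1$.

For larger $t$, we have $I(s,t)\ge1$. The function $\chi(y)-u_p(s)y$ has its minimum at $y_p(\lfloor s\rfloor)$, and exceeds that minimum by at most 1 at $y_p(s)$. So (20) gives $H_p\ge1$, which proves (19). Formula (20) also shows that $H_p(s,t)-2(t-s)/p$ is bounded.

Now set

$$a_i=4^{-i-3}K^{-2^i}\quad(i\ge0),\qquad p_i=8K^{2^{i-1}}\quad(i\ge1),$$

so that $a_i=2a_{i-1}/p_i$. For positive integers $\tau_1,\dots,\tau_m$, define

$$Y_i(t)=2^{-i}\tau_i\,y_{p_i}(t/\tau_i),\qquad U_i(t)=2^ia_{i-1}u_{p_i}(t/\tau_i).$$

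Then $|Y_i'|=2^{-i}$ and $|U_i|\le2^{-i}$. Put

$$Z_i(s,t)=a_0(t-s)+\sum_{j=1}^i\int_s^t\big(U_j(r)-U_j(s)\big)Y_j'(r)\,dr.$$

A change of variables gives

$$Z_i=Z_{i-1}+a_{i-1}\big[\tau_iH_{p_i}(s/\tau_i,t/\tau_i)-(t-s)\big].$$

It follows that $|Z_i-a_i(t-s)|\le M_i$, for a constant $M_i$ independent of $s$, $t$, and the later $\tau_j$.

Choose the $\tau_i$ successively so that $a_{i-1}\tau_i\ge M_{i-1}+a_0$. By (19), $Z_i\ge Z_{i-1}$ when $t-s\le\tau_i$, and $Z_i\ge a_0$ otherwise. Hence

$$Z_m(s,t)\ge a_0\min\{t-s,1\}.\tag{21}$$

With $Y=(Y_1,\dots,Y_m)$ and $U=(U_1,\dots,U_m)$, define

$$\gamma(t)=\Big(Y(t),\ a_0t+\int_0^tU^TY'\,dr\Big),\qquad n_k=(U(k),-1).$$

For $s\in[k,k+1)$, we have $n_k^T(\gamma(s)-\gamma(t))=Z_m(s,t)$. In particular, $n_k^T(P_k-P_{k+1})=a_0$. Letting $s\uparrow k+1$ in (21) gives $n_k^T(P_j-P_{k+1})\le-a_0$ for $j\ge k+2$. Moreover,

$$\|n_k\|^2\le\tfrac43,\qquad\tfrac14\le\|P_{k+1}-P_k\|^2\le\tfrac13+\big(\tfrac13+a_0\big)^2<\tfrac12.$$

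Thus (7) holds with $v_k=n_k/\|n_k\|$ and $\kappa=a_0=1/(64K)$.

The first $N$ edges have length at least $N/2$ and diameter at most $a_mN+O(1)$. Since $1/(2a_m)\ge128K^{2^m}$, a sufficiently large $N$ gives the result. □

**Theorem 13.** *Put $C=256^2C_\mu$, and let $L\ge C\rho$.*

*(a) For $n\ge4$, there are $f\in\mathcal F_L(R^n)$, with a unique minimizer $x^*$, and a run of Algorithm 1 such that*

$$\max_k\|x_k-x^*\|\ge\Big(\frac{L}{C\rho}\Big)^{2^{n-4}}\|x_0-x^*\|>0.\tag{22}$$

*(b) For $n\ge3$, let $\mathcal L_n$ be the supremum of $\sum_k\|s_k\|$ over all runs on functions in $\mathcal F_L(R^n)$ with $\operatorname{diam}L_0\le1$. Then*

$$\Big(\frac{L}{C\rho}\Big)^{2^{n-3}}\le\mathcal L_n\le\Big(200(2+\mu)\Big(\frac{nL}{\rho}\Big)^3\Big)^{2^{n-1}}.\tag{23}$$

*Proof.* Let $K=\lfloor\sqrt{L/(C_\mu\rho)}/128\rfloor$. Then $K^2\ge L/(C\rho)$, and Theorem 7 applies with $\kappa=1/(128K)$.

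For (a), take the path of Lemma 12 with $m=n-3$, scaled to diameter 1. Let $\ell$ be its length and $\ell_i$ its length up to $P_i$. Add the coordinate $\min\{\ell_i,\ell-\ell_i\}$ to $P_i$, and a zero coordinate to $v_i$. Edge lengths grow by a factor at most $\sqrt2$, so we obtain a $\kappa$-descent path in $R^{n-1}$.

Its endpoints are at distance at most 1. Some vertex is at distance at least $(\ell-1)/2\ge49K^{2^m}$ from the last one. Theorem 7 with $\delta=1/4$ gives (22).

For the lower bound in (b), take $m=n-2$ and scale the path to diameter $1/2$. For small $\delta$, Theorem 7 gives $\operatorname{diam}L_0\le1$ and a run of length at least $K^{2^m}$.

For the upper bound, apply Lemma 10 to any initial part of a run, with $J=N$ and $h=D\le1$. Since $\ell\ge D$, (18) gives $\ell\le(100n^3/\kappa_0)^{2^{n-1}}$. □

**Theorem 14.** *For $L\ge16C_\mu\rho$, there are $f\in\mathcal F_L(\ell^2)$ and a run of Algorithm 1 whose iterates do not converge weakly.*

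*Proof.* Let $e_0,e_1,\dots$ be an orthonormal basis of $X=\ell^2$. Put

$$P_i=\tfrac12(-1)^ie_0+e_{i+1},\qquad v_i=(2e_{i+1}+e_{i+2})/\sqrt5.$$

Every edge has length $\sqrt3$, and

$$v_i^T(P_i-P_{i+1})=1/\sqrt5,\qquad v_i^T(P_j-P_{i+1})=-1/\sqrt5\quad(j\ge i+2).$$

This is a $1/4$-descent path. Apply Theorem 7 with $\delta=1/4$ in $X\times R\cong\ell^2$. The $e_0$-coordinate of $x_k$ is infinitely often at least $1/4$ and infinitely often at most $-1/4$. □

*Discussion 1.* Steepest descent with the same line search behaves differently. If $d_k=-g_k$, convexity gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\|s_k\|^2$$

for every minimizer $x^*$. By (5), $\sum\|s_k\|^2\le L\|x_0-x^*\|^2/(2\rho)$. Hence, in every dimension,

$$\|x_k-x^*\|\le\sqrt{1+L/(2\rho)}\,\|x_0-x^*\|,$$

and $\|x_k-x^*\|$ converges. Condition (6) gives $\alpha_k\ge1/(L+2\sigma)$, so $g_k\to0$ and every weak cluster point is a minimizer. These two properties imply weak convergence by Opial's lemma [14]. The behavior in Theorems 13(a) and 14 is therefore caused by the conjugate gradient term.

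*Discussion 2.* The gradient conclusion of Theorem 16 in [1] has no dimension-free counterpart for the distance to a minimizer or for the path length. Nor can it be extended to weak convergence of the iterates in Hilbert space. The loss in finite dimension is determined by (23): for fixed $\mu$, $n\ge3$, and $L/\rho\ge\max\{n,C^2\}$,

$$\log\mathcal L_n=\Theta\big(2^n\log(L/\rho)\big).$$

*Discussion 3.* Our step sizes are selected among those allowed by (5) and (6), and we do not claim that a particular line search routine selects them. The gradients in the examples are very small, so the results are not iteration bounds for a fixed stopping tolerance. The loops use negative values of $\beta_k$. We leave open whether Theorem 7 holds for the nonnegative variant in Remark 17 of [1].
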